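# The exact price of learning the model-X distribution in sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-X tests of conditional independence leave the response unrestricted, but they need the law of the predictor $X$ given the covariates $Z$. We determine how much power is lost when this law must be learned from the test data and cannot be learned consistently. We consider a Gaussian linear predictor with noise variance $\sigma^2$, standard Gaussian covariates, and $p/n\to\delta\in(0,\infty)$. We construct a test that controls Type-I error uniformly over all response mechanisms, even when $p>n$. We then find the exact power envelope over all such tests against local alternatives, including nonlinear and interacting ones, and show that the construction attains it. Learning in sample is worth exactly one independent measurement of $\mathbb E[X\mid Z]$ per observation, with noise variance $\delta\tau$, where $\tau$ is the Bayes error for predicting $X$ from $Z$. Against alternatives linear in $X$, the efficiency relative to knowing the law is $1/(1+\delta\tau/\sigma^2)$.

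## 1 Introduction

### 1.1 Model-X testing without a consistent predictor model

We observe $n$ independent rows $D_i=(X_i,Y_i,Z_i)$ and test $Y\perp\!\!\!\perp X\mid Z$. If the law of $X\mid Z$ is known, the conditional randomization test (CRT) of Candès et al. (2018) is valid whatever the law of $Y\mid Z$. In applications, the law of $X\mid Z$ is usually fitted to the same data.

Niu, Chakraborty, Dukes and Katsevich (2022) analyzed this practice for the distilled CRT (dCRT). They showed that the plug-in test can fail unless $\mathbb E[Y\mid Z]$ is also learned well. When the product of the two regression errors is $o(n^{-1/2})$, they proved it equivalent to the generalized covariance measure test of Shah and Peters (2020). In fixed dimension, they proved it optimal against generalized partially linear alternatives. They left three cases open: optimality in high dimensions, optimality against interactions, and the proportional regime, in which consistent regression is unavailable.

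These cases share one question. If we keep the model-X guarantee of validity for every response mechanism, but learn $X\mid Z$ in sample, what is the largest possible power? We answer it for the model
$$
Z\sim N(0,I_p),\qquad X\mid Z\sim N(Z^\top\gamma,\sigma^2),\qquad p/n\to\delta\in(0,\infty), \tag{1}
$$
with $\gamma$ and $\sigma^2$ unknown. Any known nonsingular covariance of $Z$ can be whitened to give (1).

### 1.2 Our contributions

1. **Type-I error can be controlled with no assumption on $Y\mid Z$ and no consistent estimate of $\gamma$.** Our *replicate test* accepts any sufficiently stable learner, however inaccurate (Theorem 1).

2. **The optimal power has a closed form.** For $\gamma$ with independent coordinates, we find the largest local power of any test with this guarantee, and the replicate test attains it (Theorem 2). The response may have any type, and its dependence on $X$ may be nonlinear and may interact with $Z$. Proportionally sparse $\gamma$ are included.

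3. **The price of learning depends on the coefficient distribution through one number.** With a known law, $X$ can be randomized with variance $\sigma^2$. With a learned law, the variance available for randomization is exactly $\sigma^4/(\sigma^2+\delta\tau)$.

### 1.3 Related work

Berrett et al. (2020) bound the error of a plug-in CRT by a total variation distance, which does not vanish for in-sample fits. Li and Liu (2023) and Zhang et al. (2024) gain robustness by also modeling the response. An unrestricted response can be retained by conditioning on a sufficient statistic (Huang and Janson, 2020), but in (1) this leaves no randomness when $p\ge n$. It can also be retained under strong sparsity of $\gamma$ (Shah and Bühlmann, 2023).

Katsevich and Ramdas (2022) identify optimal CRT statistics for a known law. Wang and Janson (2022) compute the power of particular CRTs in the proportional regime. The efficiency bounds of Janková and van de Geer (2018) concern sparse, consistently estimable models.

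For two linear or generalized linear regressions in the proportional regime, corrected estimators are given by Celentano and Montanari (2021), Tan, Romon and Bellec (2022), Chen, Liu and Mukherjee (2024), and McGrath et al. (2025). These works analyze specific estimators and do not give a power envelope.

At degree one, our statistic is a repeatedly cross-fitted second-order influence function (Robins et al., 2008). Its higher-degree terms imitate the conditional scores of Stefanski and Carroll (1987). The debiased estimator in our proofs follows Javanmard and Montanari (2014) and Bellec and Zhang (2022). Fava (2026) proves a related limit theorem for cross-fitting with correlated folds.

### 1.4 Notation, definitions, and preliminaries

**Notation.** We write $\|\cdot\|$ for Euclidean and Hilbert–Schmidt norms, $\|\cdot\|_{\rm op}$ for operator norms, and $\|\cdot\|_q$ for $L^q$ norms. Hermite polynomials are defined for real $c$ by $e^{tx-ct^2/2}=\sum_j \mathrm{He}_j(x;c)t^j/j!$. For $G\sim N(0,1)$,
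$$
\mathbb E\,\mathrm{He}_j(x+\sqrt u\,G;c)=\mathrm{He}_j(x;c-u). \tag{2}
$$

**The null hypothesis.** Fix $K>1$ and $\alpha\in(0,1/2)$. The class $\mathscr L_n^0$ contains all laws satisfying (1) with $\|\gamma\|\le K$, $\sigma^2\in[1/K,K]$ and $Y\perp\!\!\!\perp X\mid Z$. The response lies in any standard Borel space, and its law given $Z$ is arbitrary. A sequence of tests $\phi_n$ *has level $\alpha$* if
$$\limsup_n\ \sup_{\mathscr L_n^0}\ \mathbb E\phi_n\le\alpha .$$

**The Bayes prediction error.** Let $\pi$ be a nondegenerate law on $[-K,K]$ with second moment $m_2$. Let $\gamma=\beta/\sqrt p$, where $\beta_1,\dots,\beta_p$ are independent with law $\pi$. Write $i(u)$ for the mutual information between $\beta_1$ and $\beta_1+\sqrt u\,G$, and set
$$
\Psi(r)=\delta\, i\big(\delta(\sigma^2+r)\big)+\frac12\log\Big(1+\frac r{\sigma^2}\Big)-\frac{r}{2(\sigma^2+r)},\qquad r\in[0,m_2].
$$

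We use the following form of the replica formula (Barbier et al., 2019; see also Reeves and Pfister, 2019). Given $\pi$ and $\sigma^2$, the function $\Psi$ has a unique minimizer $R$ for all but countably many $\delta$. In that case, let $\gamma'$ be a posterior draw given $m$ rows of $(X,Z)$, where $p/m\to\delta$. Then the Bayes risk for $\gamma$ tends to $R$, and $|\gamma^\top\gamma'|\to m_2-R$ in probability. Since $\mathbb E\gamma^\top\gamma'$ is $m_2$ minus the Bayes risk, it follows that
$$
\gamma^\top\gamma'\overset p\to m_2-R. \tag{3}
$$
Define
$$
\tau=\sigma^2+R,\qquad v=\delta\tau,\qquad \lambda_*=\frac{v}{\sigma^2+v}.
$$

## 2 The replicate test is valid for every response mechanism

### 2.1 Construction

Suppose that besides $X$ we had a second measurement $\widetilde X=Z^\top\gamma+\sqrt v\,G$, with $G$ independent of everything else. Put $\bar X=\lambda_*X+(1-\lambda_*)\widetilde X$. Under the null,
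$$
X\mid(\bar X,Y,Z)\ \sim\ N\Big(\bar X,\ \frac{\sigma^4}{\sigma^2+v}\Big), \tag{4}
$$
which does not involve $\gamma$. Our test uses the other rows to build a substitute for $\widetilde X$.

Its inputs are a learner $\widehat\gamma$, a weight $\lambda\in[0,1]$, constants $\eta\in(0,1/4)$ and $c_0>0$, and functions $\psi_1,\dots,\psi_d$ of $(y,z)$. These functions may depend on $n$ but are uniformly bounded, and $d$ is fixed.

Put $k=\lfloor\eta n\rfloor$. A *split* is a pair of disjoint sets of rows $(I,J)$ with $|I|=n-2k$ and $|J|=k$. Fit $\widehat\gamma_I$ to the $(X,Z)$ data in $I$, and for $l\in J$ set
$$
r_l=X_l-Z_l^\top\widehat\gamma_I,\qquad \xi_l=\widehat\gamma_I+Z_lr_l .
$$
Given the rows in $I$, the $\xi_l$ are independent with mean $\gamma$. For $i\in J$, define
$$
M_{ia}=\operatorname*{avg}_{l_1,\dots,l_a\in J\setminus\{i\}\text{ distinct}}\ \prod_{t=1}^a Z_i^\top\xi_{l_t},\qquad
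\widehat\sigma^2=\operatorname*{avg}_{l\ne l'\in J}\big(r_l^2-Z_l^\top Z_{l'}\,r_lr_{l'}\big),
$$
with $M_{i0}=1$. These are unbiased for $(Z_i^\top\gamma)^a$ and $\sigma^2$. The split statistic is
$$
t_{IJ}=\frac{\sqrt n}{k}\sum_{i\in J}\sum_{j=1}^d\psi_j(Y_i,Z_i)\Big\{\mathrm{He}_j(X_i;\widehat\sigma^2)-\sum_{a=0}^j\binom ja\lambda^{j-a}(1-\lambda)^a\,\mathrm{He}_{j-a}(X_i;\widehat\sigma^2)M_{ia}\Big\}. \tag{5}
$$
When $d=1$, the summand is proportional to $\psi_1(Y_i,Z_i)(X_i-M_{i1})$. This is a dCRT summand with a debiased, held-out fit.

Finally, let
$$
T=\operatorname*{avg}_{(I,J)}t_{IJ},\qquad
\widehat V=T^2-\operatorname*{avg}_{(I,J),(I',J'):\ I'\cup J'=J^c}t_{IJ}\,t_{I'J'} .
$$
The **replicate test** rejects when $T>z_{1-\alpha}\max(\widehat V,c_0)^{1/2}$.

### 2.2 Type-I error control

**Definition 1.** A learner is *regular* if it is uniformly bounded in norm, is invariant under left multiplication of the training matrix $[X,Z]$ by orthogonal matrices, and is a Lipschitz function of that matrix whose Jacobian satisfies
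$$
\operatorname{ess\,sup}\|\nabla\widehat\gamma\|_{\rm op}\to0,\qquad \operatorname{ess\,sup}\|\nabla\widehat\gamma\|=O(1).
$$

A Lipschitz constant of order $n^{-1/2}$ implies both bounds. Ridge regression and the elastic net with a fixed positive ridge penalty qualify, once the singular values of the training matrix are clipped at a large multiple of $\sqrt n$. So does $\widehat\gamma=0$.

**Theorem 1.** *Let the learner be regular. Uniformly over $\mathscr L_n^0$, the bounded-Lipschitz distance between the law of $T$ and $N(0,\operatorname{Var}T)$ tends to zero, and $\mathbb E|\widehat V-\operatorname{Var}T|\to0$. Consequently, the replicate test has level $\alpha$.*

The functions $\psi_j$ need not be centered, and the learner need not be accurate. Both affect only power.

## 3 The replicate test is optimal against local alternatives

### 3.1 Optimality result

Let $P_n(dy\mid z)$ be any sequence of response mechanisms. Under $\mathbb P_0$, draw $\gamma$ from the prior of Section 1.4, draw $(X_i,Z_i)$ from (1), and draw $Y_i$ from $P_n(\cdot\mid Z_i)$. The alternative $\mathbb P_1$ is the same, except that $Y_i$ has density $f_n(\cdot\mid X_i,Z_i)$ with respect to $P_n(\cdot\mid Z_i)$. We make three assumptions.

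- **(A1)** The support of $\pi$ is infinite, $\sigma^2\in[1/K,K]$, and $\Psi$ has a unique minimizer.
- **(A2)** There are scores $s_n(x,y,z)$, centered under $P_n(dy\mid z)$, such that $\mathbb E_0\{\sqrt n(\sqrt{f_n}-1)-s_n/2\}^2\to0$.
- **(A3)** For each $\epsilon>0$, there are a fixed $d$ and uniformly bounded $\psi_{j,n}(y,z)$ such that $\limsup_n\mathbb E_0\{s_n-\sum_{j=0}^d\psi_{j,n}X^j\}^2\le\epsilon^2$.

Let $\mathbb E_*$ denote expectation for one row under $\mathbb P_0$, augmented with the ideal measurement $\widetilde X$ of Section 2.1. Passing to a subsequence if necessary, define
$$
\mathcal I=\lim_n\ \mathbb E_*\operatorname{Var}_*\big[s_n(X,Y,Z)\mid\bar X,Y,Z\big]. \tag{6}
$$

**Theorem 2.** *Assume (A1)–(A3). Every sequence of tests with level $\alpha$ satisfies*
$$
\limsup_n\ \mathbb E_1\phi_n\le 1-\Phi\big(z_{1-\alpha}-\sqrt{\mathcal I}\big). \tag{7}
$$
*If $\mathcal I>0$, replicate tests with regular learners and $\lambda=\lambda_*$ come arbitrarily close to this bound. A sequence of such tests with slowly varying inputs has level $\alpha$ and attains it.*

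Let us comment on the assumptions.

- In (A1), infinite support plays the role of the interior-point condition of Niu et al. It allows a large atom at zero, so exactly sparse coefficient vectors are covered. Uniqueness excludes countably many values of $\delta$.
- Assumption (A2) is the usual definition of a local alternative.
- Assumption (A3) requires no smoothness in $y$ or $z$. It holds, for example, if $s_n$ is uniformly bounded and uniformly Lipschitz in $x$.

### 3.2 Example: partially linear models with interactions

Let $Y$ be Gaussian with unit variance or Bernoulli, with natural parameter
$$g_n(Z)+hXw_n(Z)/\sqrt n,$$
where $g_n$ is arbitrary and $w_n$ is uniformly bounded. The score is $s_n=hXw_n(Z)\{Y-\mathbb E_0[Y\mid Z]\}$. With $X\mid Z$ known, the information is
$$
\mathcal I_{\rm MX}=\lim_n h^2\sigma^2\,\mathbb E_0\big[w_n(Z)^2\operatorname{Var}_0(Y\mid Z)\big].
$$
For $w_n=1$, this is the information in Theorem 3 of Niu et al.

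**Corollary 1.** *Under (A1), the optimal information with $X\mid Z$ learned in sample is $\mathcal I=\mathsf e\,\mathcal I_{\rm MX}$, where*
$$
\mathsf e=\frac1{1+\delta(1+R/\sigma^2)},\qquad
\max\Big\{1-\delta,\ \frac1{1+\delta(1+m_2/\sigma^2)}\Big\}<\mathsf e<\frac1{1+\delta}.
$$

Conditioning on the sufficient statistic has efficiency $(1-\delta)_+$, so it is strictly suboptimal. Nontrivial local power survives at every $\delta$. On the other hand, even a very small $R$ leaves a loss of at least the factor $1+\delta$.

### 3.3 Discussion of Theorem 2

The theorem rests on two properties of the debiased Bayes estimator of $\gamma$. First, given $\gamma$, its error behaves like centered noise of squared length $v$. It therefore supplies the second measurement in (4). Second, it is approximately the posterior mean of a function of $\gamma$. A null response mechanism that depends on $\gamma$ can therefore imitate any local dependence of $Y$ on $\bar X$. The first property gives the test, and the second shows that no test can do better.

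The attaining test uses $\pi$, $\sigma^2$ and the score for power only. The coefficients $\psi_j$ can be replaced by bounded, $L^2$-consistent estimates from $o(n)$ held-out rows, with no rate requirement. This follows from the linearity of $T$ in the $\psi_j$ and Lemma 1(a).

Unlabeled data are also covered, by adding a symbol for "missing" to the response space. If labels are missing completely at random, then $n$ and $\delta$ refer to all rows, and the score vanishes on unlabeled ones.

## 4 Conclusion

**The model-X guarantee survives in-sample learning.** In model (1), the failure of the plug-in dCRT can be repaired without modeling the response, at any ratio $p/n$.

**Its cost is one noisy measurement per observation.** The optimal power is that of randomizing $X$ according to (4), whatever the form of the local alternative.

**Limitations and future work.** We use a known Gaussian law for $Z$ and a Gaussian linear law for $X\mid Z$. Power is averaged over independent coefficients. The results are asymptotic, and the learner constructed for general $\pi$ need not be computationally efficient. We do not determine the further loss incurred when the score itself cannot be estimated consistently.

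## References

- Barbier, Krzakala, Macris, Miolane and Zdeborová (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*.
- Bellec and Zhang (2022). De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli*.
- Berrett, Wang, Barber and Samworth (2020). The conditional permutation test for independence while controlling for confounders. *JRSS B*.
- Bourgain (1980). Walsh subspaces of $L^p$-product spaces. *Séminaire d'Analyse Fonctionnelle*.
- Candès, Fan, Janson and Lv (2018). Panning for gold. *JRSS B*.
- Celentano and Montanari (2021). CAD: Debiasing the Lasso with inaccurate covariate model. arXiv:2107.14172.
- Chen, Liu and Mukherjee (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.
- Cohen, Rosenfeld and Kolter (2019). Certified adversarial robustness via randomized smoothing. *ICML*.
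- Diaconis and Freedman (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.*
- Fava (2026). Cross-fitting under nonregularity. arXiv:2610.02944.
- Huang and Janson (2020). Relaxing the assumptions of knockoffs by conditioning. *Ann. Statist.*
- Janková and van de Geer (2018). Semiparametric efficiency bounds for high-dimensional models. *Ann. Statist.*
- Javanmard and Montanari (2014). Hypothesis testing in high-dimensional regression under the Gaussian random design model. arXiv:1301.4240.
- Katsevich and Ramdas (2022). On the power of conditional independence testing under model-X. arXiv:2005.05506.
- Li and Liu (2023). Maxway CRT. arXiv:2203.06496.
- McGrath, Mukherjee, Mukherjee and Wang (2025). Optimal nuisance function tuning for estimating a doubly robust functional under proportional asymptotics. arXiv:2509.25536.
- Montanari (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*
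- Mossel, O'Donnell and Oleszkiewicz (2010). Noise stability of functions with low influences. *Ann. Math.*
- Niu, Chakraborty, Dukes and Katsevich (2022). Reconciling model-X and doubly robust approaches to conditional independence testing. arXiv:2211.14698.
- Nualart and Peccati (2005). Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.*
- Peccati and Tudor (2005). Gaussian limits for vector-valued multiple stochastic integrals. *Séminaire de Probabilités XXXVIII*.
- Pisier (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- Reeves and Pfister (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inf. Theory*.
- Robins, Li, Tchetgen Tchetgen and van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*.
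- Shah and Bühlmann (2023). Double-estimation-friendly inference for high-dimensional misspecified models. *Statist. Sci.*
- Shah and Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*
- Stefanski and Carroll (1987). Conditional scores and optimal scores for generalized linear measurement-error models. *Biometrika*.
- Tan, Romon and Bellec (2022). Noise covariance estimation in multi-task high-dimensional linear models. arXiv:2206.07256.
- Wang and Janson (2022). A power analysis of the conditional randomization test and knockoffs. arXiv:2010.02304.
- Zhang, Huang, Yang and Shao (2024). Doubly robust conditional independence testing with generative neural networks. arXiv:2407.17694.

## Appendix A. Proofs for Section 2

It suffices to argue along an arbitrary sequence of null laws $P$. Constants may depend on $K$, $\delta$ and the inputs of the test.

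### A.1 Proof of Theorem 1

By Lemma 1 below, we may replace each $t_{IJ}$ by $t^\circ_{IJ}$, and $T$ is asymptotically normal. It remains to treat $\widehat V$.

Let $A_J$ be the average of $t^\circ_{IJ}$ over $I$. Let $B_J$ be the average of $t^\circ_{I'J'}$ over splits of $J^c$. Both average to $T$ over $J$. With $a_J=A_J-T$ and $b_J=B_J-T$,
$$
\widehat V=T^2-\operatorname{avg}_JA_JB_J=-\operatorname{avg}_Ja_Jb_J .
$$
Given the rows in $J^c$, the variable $A_J$ is centered and $B_J$ is fixed. Hence $\mathbb E\widehat V=\operatorname{Var}T$.

Lemma 1 applies to every sequence of choices of $J,J'$. The joint fourth cumulant of $a_J,b_J,a_{J'},b_{J'}$ therefore vanishes uniformly, and
$$
\operatorname{Var}\widehat V=\operatorname*{avg}_{J,J'}\big\{\mathbb E[a_Ja_{J'}]\,\mathbb E[b_Jb_{J'}]+\mathbb E[a_Jb_{J'}]\,\mathbb E[b_Ja_{J'}]\big\}+o(1). \tag{8}
$$

The positive semidefinite matrix $\binom nk^{-1}(\mathbb E[a_Ja_{J'}])_{J,J'}$ has bounded trace, annihilates constants, and commutes with permutations of the rows. The nonconstant irreducible components of the space of functions on $k$-subsets have dimensions $\binom nj-\binom n{j-1}\ge n-1$, for $1\le j\le k$. So every eigenvalue is $O(1/n)$, and
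$$\operatorname{avg}_{J,J'}(\mathbb E[a_Ja_{J'}])^2=O(1/n).$$
The same holds for $b$ and $a+b$. Since $\mathbb E[a_Jb_{J'}]$ depends only on $|J\cap J'|$, polarization handles the cross terms. Thus (8) tends to zero. The level statement follows because $z_{1-\alpha}>0$ and $c_0>0$. ∎

### A.2 Auxiliary lemma

**Lemma 1.** *There are variables $t^\circ_{IJ}$, equivariant under permutations of the rows, with the following properties.*

*(a) They are centered given the rows outside $J$. For every finite $q$, $\|t^\circ_{IJ}\|_q=O(1)$ and $\|t_{IJ}-t^\circ_{IJ}\|_q=O(n^{-1/2})$. Also $\|t^\circ_{IJ}\|_2\le C\max_j\|\psi_j\|_4$.*

*(b) For deterministic weights with $\sum|c_{IJ}|=O(1)$, the bounded-Lipschitz distance between the law of $W=\sum c_{IJ}t^\circ_{IJ}$ and $N(0,\operatorname{Var}W)$ tends to zero.*

*Proof.* A *flattening* of a tensor is the operator obtained by dividing its slots into two nonempty groups.

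**Step 1: kernels.** Put $H=\gamma-\widehat\gamma_I$ and $\zeta_l=\xi_l-\gamma=Z_lr_l-H$. Given the rows in $I$, the $\zeta_l$ are independent, centered, quadratic polynomials in Gaussian variables, with covariance
$$(\sigma^2+\|H\|^2)I_p+HH^\top\preceq CI_p.$$
Changing $H$ to $H'$ changes $\zeta_l$ by a centered vector with covariance at most $C\|H-H'\|^2I_p$.

Replace $\widehat\sigma^2$ in (5) by a number $c$, and substitute $\xi_l=\gamma+\zeta_l$. The result is
$$
t(c)=\sqrt n\sum_{a=0}^d\ \operatorname*{avg}_{i,l_1,\dots,l_a\in J\text{ distinct}}u_a(D_i;c)\prod_{t=1}^aZ_i^\top\zeta_{l_t}.
$$
Each $u_a$ is a sum of the $\psi_j$ times polynomials in $(X,Z^\top\gamma,c)$, and does not involve the learner. Under the null, (2) gives $\mathbb E[\mathrm{He}_j(X;\sigma^2)\mid Y,Z]=(Z^\top\gamma)^j$. The binomial theorem then gives $\mathbb Eu_0(D;\sigma^2)=0$.

Let $B_a=\mathbb E[u_aZ^{\otimes a}]$. Then $t(c)-\sqrt n\,\mathbb Eu_0(D;c)$ is a combination, with bounded coefficients, of sums
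$$
n^{-b/2}\sum_{l_1,\dots,l_b\in J\text{ distinct}}\Gamma_H(D_{l_1},\dots,D_{l_b}), \tag{9}
$$
whose kernels are centered in each argument. These kernels are
$$
n^{-a/2}\big\langle u_a(D_0)Z_0^{\otimes a}-B_a,\ \zeta_1\otimes\dots\otimes\zeta_a\big\rangle\quad(a\ge0),
$$
$$
n^{(1-a)/2}\langle B_a,\ \zeta_1\otimes\dots\otimes\zeta_a\rangle\quad(a\ge1).
$$
The variable $\sqrt n(\widehat\sigma^2-\sigma^2)$ has the same form, with kernels $r^2-\sigma^2-\|H\|^2-2H^\top\zeta$ and $n^{-1/2}\zeta_1^\top\zeta_2$.

We claim that every one of these kernels satisfies:

- **(K1)** As an element of any $L^q$, $\Gamma_H$ is bounded and $C_q$-Lipschitz in $H$.
- **(K2)** Its flattenings in $L^2(P)^{\otimes b}$ have operator norm $o(1)$, uniformly in $H$.

For a tensor $B$ of order $a$, Hermite expansion and Gaussian hypercontractivity give
$$
\|\langle B,Z^{\otimes a}\rangle\|_q\le C_q\,p^{\lfloor a/2\rfloor/2}\|B\|, \tag{10}
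$$
because each partial trace costs at most $\sqrt p$. By duality, $\|B_a\|\le Cp^{\lfloor a/2\rfloor/2}$. Also $\|B_2\|_{\rm op}\le C$. The covariance bounds, with hypercontractivity in the $\zeta$ variables, now give (K1). By Hölder's inequality, the kernels that contain $u_a$ have $L^2$ norm at most $C\max_j\|\psi_j\|_4$.

For (K2), kernels of the second type have no flattening when $a=1$, have operator norm $O(n^{-1/2})$ when $a=2$, and have vanishing $L^2$ norm when $a\ge3$. The kernel $n^{-1/2}\zeta_1^\top\zeta_2$ is like the case $a=2$.

For the first type, we may omit the centering in $D_0$, since it is an orthogonal projection. Suppose that $a'\ge1$ slots lie on the side opposite $D_0$. Pairing those slots with a unit function gives
$$n^{-a/2}u_a(D_0)\langle B,Z_0^{\otimes a'}\rangle\prod_{t>a'}Z_0^\top\zeta_t,\qquad \|B\|\le C.$$
By (10), its norm is $O(n^{-a'/2}p^{\lfloor a'/2\rfloor/2})=o(1)$. This proves the claim.

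**Step 2: moments.** Given the rows in $I$, repeated use of Burkholder's inequality bounds the $L^q$ norm of (9) by $C_q\|\Gamma_H\|_q$. Taylor expansion of the polynomial $t(c)$ at $\sigma^2$ then proves (a), with
$$
t^\circ_{IJ}=t(\sigma^2)+\mathbb E[\partial_cu_0(D;\sigma^2)]\,\sqrt n(\widehat\sigma^2-\sigma^2).
$$

**Step 3: influence of one row.** Let $\nabla_i$ denote differentiation in training row $i$. The positive semidefinite matrix $(\langle\nabla_i\widehat\gamma,\nabla_l\widehat\gamma\rangle)_{i,l}$ has bounded trace. Its law is invariant under orthogonal conjugation, so $\mathbb E\|\nabla_i\widehat\gamma\|^4=O(n^{-2})$.

For independent, identically distributed centered Gaussian vectors $x,x'$, Pisier's (1986) inequality gives $\mathbb E\|F(x)-F(x')\|^4\le C\,\mathbb E\|\nabla F(x)x'\|^4$. Resampling one row therefore changes $\widehat\gamma$ by $O(n^{-1/2})$ in $L^4$.

Write $\mathbb E_i$ for integration over row $i$. Using (K1) when $i\in I$, and the form of (9) when $i\in J$, we obtain
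$$
\|W-\mathbb E_iW\|_3\le Cn^{-1/2}. \tag{11}
$$

**Step 4: Gaussian replacement.** Let $W_N$ be the part of the Hoeffding decomposition of $W$ with degree at most $N$. By (11), $\|W-W_N\|_2^2\le C/N$. This projection commutes with $\mathbb E_i$, and it is bounded on $L^3$ by a constant depending only on $N$ (Bourgain, 1980). Hence (11) holds for $W_N$, with a constant $C_N$.

View $W_N$ as a multilinear form on copies of $L_0^2(P)$, the centered square-integrable functions of one row. As in Mossel et al. (2010), replace the rows one at a time by independent isonormal Gaussian processes on $L_0^2(P)$. Each replacement preserves the first two conditional moments.

Consider the part that involves position $i$, and condition on the rows not yet replaced. It is a Gaussian polynomial of degree at most $N$, with the same conditional second moment as $W_N-\mathbb E_iW_N$. Hypercontractivity and Jensen's inequality bound its third absolute moment by $C_Nn^{-3/2}$. The total error for smooth test functions is therefore $O(n^{-1/2})$.

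We are left with finitely many multiple Wiener integrals on $\mathbb R^n\otimes L^2_0(P)$, whose kernels have bounded norm. Their sum is asymptotically normal if all nontrivial self-contractions of the kernels vanish (Nualart and Peccati, 2005; Peccati and Tudor, 2005). A contraction is bounded by the norm of the kernel times the operator norm of a flattening. By the triangle inequality, it suffices to bound the flattenings for one sum (9).

**Step 5: flattenings.** Let $\Gamma^{(j)}$ be the degree-$j$ Hoeffding kernel of $\Gamma_H$ as a function of the training rows. It has $b$ test slots and $j$ training slots. Up to symmetrization, the corresponding Wiener kernel is $n^{-b/2}\Gamma^{(j)}$ tensored with an array of row indicators of norm at most $n^{(b+j)/2}$. So we must show that all flattenings of $\Gamma^{(j)}$ are $o(n^{-j/2})$.

Take unit tensors $A_1,A_2$ on the two sides, having $j_1,j_2$ training slots. We may assume they are symmetric in those slots. Divide $I$ into halves $I_1,I_2$, and put
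$$
F_t=\binom{|I_t|}{j_t}^{-1/2}\sum_{S\subset I_t,\ |S|=j_t}A_t(D_S;\cdot),\qquad t=1,2.
$$
Then $\mathbb E\|F_t\|^2=1$, and
$$
\mathbb E\langle\Gamma_H,F_1\otimes F_2\rangle=\binom{|I_1|}{j_1}^{1/2}\binom{|I_2|}{j_2}^{1/2}\langle\Gamma^{(j)},A_1\otimes A_2\rangle .
$$
If both sides contain test slots, the left side is $o(1)$ by (K2).

Otherwise, say the second side has none. Then $F_2$ is a centered scalar. Given the rows in $I_1$, the variable $\langle\Gamma_H,F_1\rangle$ is an $o(1)\|F_1\|$-Lipschitz function of the Gaussian data $(X,Z)$ in $I_2$. The Gaussian Poincaré inequality again makes the left side $o(1)$. Letting $N\to\infty$ completes the proof. ∎

## Appendix B. Proofs for Section 3

We work under $\mathbb P_0$ and write $\lambda=\lambda_*$, so that $(1-\lambda)v=\lambda\sigma^2$.

Given $m=n-O(1)$ rows, let $\gamma^B$ be the posterior mean and put $H=\gamma-\gamma^B$. By (3) and the law of large numbers,
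$$
\|H\|^2\overset p\to R,\qquad H^\top\gamma\overset p\to R,\qquad \mathbb E\|\operatorname{Cov}(\gamma\mid\text{rows})\|^2\to0. \tag{12}
$$
Define the debiased estimator and its error by
$$
\gamma^D=\gamma^B+\frac{\tau}{\sigma^2m}\sum_lZ_l(X_l-Z_l^\top\gamma^B),\qquad \Delta=\gamma^D-\gamma .
$$
All moments of $\|\Delta\|$ are bounded. Deleting a row changes $\gamma^B$ by $o(1)$ in $L^2$, because both Bayes risks tend to $R$. The same then holds for $\gamma^D$.

From now on, $\widetilde X_i=Z_i^\top\gamma^D_{-i}$, where $\gamma^D_{-i}$ omits row $i$, and $\bar X_i=\lambda X_i+(1-\lambda)\widetilde X_i$.

For a polynomial score $s=\sum_{j=0}^d\psi_j\mathrm{He}_j(x;\sigma^2)$, with bounded $\psi_j$ centered under $P_n(dy\mid z)$, define
$$
h_i=\sum_j\psi_j(Y_i,Z_i)\mathrm{He}_j(\bar X_i;\lambda\sigma^2),\qquad
N^*=\frac1{\sqrt n}\sum_ih_i,\qquad T^*=\frac1{\sqrt n}\sum_i\{s(D_i)-h_i\}.
$$
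By (2) and (4), the counterpart of $h_i$ in the ideal model is $\mathbb E_*[s\mid\bar X,Y,Z]$.

### B.1 Proofs of main results

*Proof of Theorem 2.* Fix $\epsilon>0$. By (A3), choose a polynomial score $s$ within $\epsilon$ of $s_n$. Centering its coefficients only improves the approximation.

Given all the $(X_i,Z_i)$, the summands of $(T^*,N^*)$ are independent and centered. By Lemma 4(b) and Lyapunov's theorem, along subsequences they converge to independent centered Gaussians $(T_\infty,N_\infty)$. Call the variances $\mathcal I_\epsilon$ and $\mathcal N$. Since projection is a contraction, $|\sqrt{\mathcal I_\epsilon}-\sqrt{\mathcal I}|\le\epsilon$.

By (A3), $s_n^2$ is uniformly integrable. The usual likelihood expansion under (A2), applied conditionally on the $(X_i,Z_i)$, shows that $d\mathbb P_1/d\mathbb P_0$ is uniformly integrable and that
$$
\log\frac{d\mathbb P_1}{d\mathbb P_0}=T^*+N^*-\frac{\mathcal I_\epsilon+\mathcal N}2+O_{L^1}(\epsilon)+o_p(1). \tag{13}
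$$
Lemma 5 gives a mixture $\mathbb Q$ of null laws whose log likelihood ratio is as close as we wish to $N^*-\mathcal N/2$.

Take a joint weak limit of these variables and $\phi_n$. The two limiting likelihood ratios have mean one. They are close in probability, and hence in $L^1$, to
$$e^{T_\infty+N_\infty-(\mathcal I_\epsilon+\mathcal N)/2}\qquad\text{and}\qquad e^{N_\infty-\mathcal N/2}.$$
These two densities define Gaussian laws at distance $\sqrt{\mathcal I_\epsilon}$. A level-$\alpha$ test has $\limsup\mathbb E_{\mathbb Q}\phi_n\le\alpha$. The Neyman–Pearson lemma, followed by $\epsilon\to0$, proves (7).

For attainment, use the coefficients of $s$ in the replicate test, with $c_0<\mathcal I/2$. By Lemma 4(c), $\limsup\|T-T^*\|_2$ can be made arbitrarily small. By Lemma 4(b), $\operatorname{Var}(T^*\mid\gamma)\to\mathcal I_\epsilon$ in $L^1$. Theorem 1 then makes $\widehat V$ arbitrarily close to $\mathcal I_\epsilon$ in mean.

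Under the first density above, $T_\infty\sim N(\mathcal I_\epsilon,\mathcal I_\epsilon)$. The power therefore approaches the bound in (7). Each of these tests has level $\alpha$, so a diagonal sequence has level $\alpha$ and attains the bound. ∎

*Proof of Corollary 1.* The formula for $\mathsf e$ follows from (4) and (6). By the I-MMSE identity, $\Psi'(R)=0$ says that $R$ is the minimum mean squared error for $\beta_1$ given $\beta_1+\sqrt v\,G$. Hence $0<R<\min(m_2,v)$, which gives the inequalities. ∎

### B.2 Auxiliary lemmas

**Lemma 2 (fresh rows).** *Let $A=(\gamma,\kappa)$ be a bounded $p\times2$ function of $\beta$ such that $A^\top A$ converges in probability to a constant matrix. Suppose that rows $1,2$ are independent of a $\sigma$-field $\mathcal H$ given $\beta$. Suppose also that the conditional covariance of each column of $A$ given $\mathcal H$ tends to zero in operator norm, in probability. Put*
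$$\widehat A=\mathbb E[A\mid\mathcal H],\qquad \Sigma=\lim A^\top A-\widehat A^\top\widehat A.$$
*Given $\mathcal H$ and $(X_i,Z_i)_{i=1,2}$, the vectors $A^\top Z_1$ and $A^\top Z_2$ are asymptotically independent. Each has the Gaussian posterior obtained from the prior $N(\widehat A^\top Z_i,\Sigma)$ and the observation $X_i$. Precisely, conditional expectations of continuous functions of polynomial growth agree with the Gaussian ones up to $o(1)$ in every $L^q$.*

Here $\Sigma$ is replaced by its positive part if necessary, an $o_p(1)$ change.

*Proof.* Let $A'$ be a conditionally independent copy of $A$ given $\mathcal H$. The assumptions give
$$(A-\widehat A)^\top(A-\widehat A)-\Sigma\overset p\to0,\qquad (A-\widehat A)^\top(A'-\widehat A)\overset p\to0.$$
Consider the characteristic function of $((A-\widehat A)^\top Z_i)_{i=1,2}$ given $\mathcal H,Z_1,Z_2$. Its mean squared difference from that of $N(0,\Sigma)^{\otimes2}$ is computed by integrating over $Z_1,Z_2$. It involves only these Gram matrices, and so it vanishes. This is the argument of Diaconis and Freedman (1984).

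The likelihood of $X_1,X_2$ is positive, bounded and Lipschitz, and the residuals are tight. Bayes' rule therefore preserves the convergence. Bounded moments extend it to functions of polynomial growth and to $L^q$. ∎

**Lemma 3 (regular learners reach the Bayes risk).** *For every $\epsilon>0$ and all sufficiently small $\eta$, there is a regular learner, bounded by $K$, with $\limsup\mathbb E\|\widehat\gamma_I-\gamma\|^2\le R+\epsilon^2$.*

*Proof.* Add independent $N(0,2\vartheta)$ noise to every entry of the training matrix. After rescaling, the result follows (1) with noise variance
$$(1+2\vartheta)(\sigma^2+2\vartheta)+2\vartheta\|\gamma\|^2.$$
Since $\|\gamma\|^2=m_2+O_p(n^{-1/2})$, this joint law is contiguous to the one with $m_2$ in place of $\|\gamma\|^2$.

Discard an arbitrarily small fraction of rows, so that the corresponding potential has a unique minimizer $R'$. By (A1) and the continuity of $\Psi$ in its parameters, $R'\le R+\epsilon^2$ when $\eta$, $\vartheta$ and the discarded fraction are small. By (12), some estimator $g$ from the noised data, bounded by $K$, has loss tending to $R'$ in probability. Conditioning on all $n$ rows and the added noise gives $\|g-\gamma^B\|^2\overset p\to R'-R$.

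We now use randomized smoothing, as in Cohen et al. (2019). Add the noise in two stages of variance $\vartheta$. Two independent second stages give values of $g$ within $4\epsilon$ of each other, with probability tending to one. So there are $\omega_n\to0$ and sets $\mathcal S_n$ of first-stage data, with probability tending to one, having the following property. Each $x\in\mathcal S_n$ has a center $c(x)$, of norm at most $K$, with
$$
\mathbb P\{\|g(x+\sqrt\vartheta\,G)-c(x)\|\le4\epsilon\}\ge1-\omega_n,
$$
where $G$ is a standard Gaussian matrix.

Choose $\rho_n\to\infty$ such that $\Phi(-\rho_n/(2\sqrt\vartheta))>\omega_n$. If $x,x'\in\mathcal S_n$ are within $\rho_n$, the two Gaussian laws cannot put mass $1-\omega_n$ on disjoint sets. Hence $\|c(x)-c(x')\|\le8\epsilon$.

On a maximal $\sqrt{\rho_n}$-separated subset of $\mathcal S_n$, the map $c$ is therefore $8\epsilon/\sqrt{\rho_n}$-Lipschitz for large $n$. Extend it by Kirszbraun's theorem and project onto the ball of radius $K$. The extension is within $16\epsilon$ of $c$ on $\mathcal S_n$. It is thus within $C\epsilon$ of $\gamma^B$ with probability tending to one.

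Average the extension over the first-stage noise. This preserves the Lipschitz bound, and Bessel's inequality bounds the Hilbert–Schmidt norm of the Jacobian by $K/\sqrt\vartheta$. Then average over orthogonal transformations of the rows. Neither average increases the risk, which is at most $R+C\epsilon^2+o(1)$. Rescaling $\epsilon$ finishes the proof. ∎

**Lemma 4 (the replicates).**

*(a) We have $\|\Delta\|^2\overset p\to v$. Also $u^\top\Delta\overset p\to0$ whenever $\|u\|$ has bounded moments and $u$ is independent of the rows given $\gamma$.*

*(b) Let $w_n$ be uniformly bounded and $Q$ a fixed polynomial. Then*
$$\frac1n\sum_iw_n(Z_i)Q(X_i,\widetilde X_i)-\mathbb E_*[w_n(Z)Q(X,\widetilde X)]\to0\quad\text{in }L^2.$$

*(c) The quantity $\limsup\|T-T^*\|_2$ can be made arbitrarily small by the choice of $\eta$ and of a regular learner.*

*Proof.* Take the learner of Lemma 3. It is within $\epsilon+o(1)$ of $\gamma^B$ in $L^2$, where $\gamma^B$ may be computed from any $n-O(1)$ rows that include $I$. For a split with $1\in J$, let $\Delta_{IJ}$ be the average of the $\zeta_l$ over $l\in J\setminus\{1\}$, and let $H_I=\gamma-\widehat\gamma_I$.

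We first show that, for two independent uniformly chosen splits of this kind,
$$
\Delta_{IJ}^\top\Delta_{I'J'}=\delta(\sigma^2+H_I^\top H_{I'})+o(1)\quad\text{in every }L^q. \tag{14}
$$
Moments are bounded for fixed $\eta$, so convergence in probability suffices. Expand the two sums of $\zeta$'s over the blocks
$$\mathsf A=J\setminus J',\qquad \mathsf B=J'\setminus J,\qquad \mathsf C=(J\cap J')\setminus\{1\}.$$
Neither learner uses $\mathsf C$. Hence the $\mathsf C\mathsf C$ term is $|\mathsf C|\,p\,(\sigma^2+H_I^\top H_{I'})+O_p(n^{3/2})$, where $|\mathsf C|\sim k^2/n$. The other terms involving $\mathsf C$ are conditionally centered and $O_p(n^{3/2})$.

The remaining term is $(S_{\mathsf A}w)^\top(S_{\mathsf B}w')$. Here $w=(H_I,1)$, $w'=(H_{I'},1)$, and $S_{\mathsf A}$ is the centered sum of $Z_l(Z_l^\top,X_l-Z_l^\top\gamma)$ over $\mathsf A$. Given the rows outside $\mathsf A\cup\mathsf B$, this term is an inner product of the independent tensors $S_{\mathsf A}\otimes w'$ and $S_{\mathsf B}\otimes w$, after a permutation of slots. By Bessel's inequality, their means have norm $O(\sqrt n)$. So the term has mean $O(n)$. Its gradient is $o(n^2)$ in $L^2$ by regularity, and the Poincaré inequality makes it $o_p(n^2)$. This proves (14).

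The leading term in (14) is bounded independently of $\eta$ and $\epsilon$, and it equals $v+O(\epsilon)$ in $L^1$. Let $\bar\Delta$ be the average of $\Delta_{IJ}$ over splits. Averaging (14) gives the same two conclusions for $\Delta_{IJ}^\top\bar\Delta$ and $\|\bar\Delta\|^2$.

*(a)* With $m=n-1$,
$$
\gamma+\bar\Delta=\operatorname*{avg}_I\widehat\gamma_I+\frac1m\sum_{l\ge2}Z_l\Big(X_l-Z_l^\top\operatorname*{avg}_{I\not\ni l}\widehat\gamma_I\Big).
$$
Lemma 2, with $\kappa=0$, gives
$$\frac{\tau}{\sigma^2}(X_l-Z_l^\top\gamma^B)=X_l-Z_l^\top\gamma^B_{-l}+o_{L^2}(1).$$
The design matrix has operator norm $O(\sqrt n)$, so $\mathbb E\|\bar\Delta-\Delta\|\le C\epsilon+o(1)$. Also $\mathbb E(u^\top\bar\Delta)^2=O(1/k)$, because this holds for each split. Let $\epsilon\to0$.

*(b)* To compute the first two moments of the average, we may use in rows $1$ and $2$ the same $\Delta$, computed without both rows. These rows are then conditionally independent. It suffices to show that
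$$\mathbb E[w_n(Z)Q(X,Z^\top(\gamma+\Delta))\mid\gamma,\Delta]$$
is asymptotically the stated constant.

Put $\gamma_c=\gamma-\mathbb E\gamma$. Integrate out the noise in $X$, absorb powers of $Z^\top\mathbb E\gamma$ into $w_n$, and expand in Hermite tensors of $Z$. We obtain finitely many terms. Each is a polynomial in $\|\gamma_c\|^2$, $\gamma_c^\top\Delta$ and $\|\Delta\|^2$, multiplied by $\langle B,\Theta\rangle$. Here $B$ is deterministic with bounded norm, and $\Theta=\gamma_c^{\otimes a}\otimes\Delta^{\otimes b}$.

If $a+b\ge1$ and $\Theta'$ is an independent copy, part (a) gives
$$
\mathbb E\langle B,\Theta\rangle^2\le\|B\|^2\big(\mathbb E\langle\Theta,\Theta'\rangle^2\big)^{1/2}\to0 .
$$
The other terms depend only on the limits of the three Gram entries. The same calculation, with the same limits, applies to an independent $\Delta\sim N(0,vI_p/p)$. Since $\|Z\|^2/p\to1$, that choice gives the ideal model asymptotically.

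*(c)* The summands of $T-T^*$ are centered and independent given all the $(X_i,Z_i)$. Also $\widehat\sigma^2\to\sigma^2$. By the Hermite addition formula and $\lambda^2\sigma^2+(1-\lambda)^2v=\lambda\sigma^2$, it suffices to show that the split average of $M_{1j}$ is close to $\mathrm{He}_j(\widetilde X_1;v)$.

Apply Newton's identities to the numbers $Z_1^\top\zeta_l/(k-1)$. Their first power sum is $Z_1^\top\Delta_{IJ}$, their second is $\|\Delta_{IJ}\|^2+o(1)$, and the higher ones vanish. Thus, in every $L^q$,
$$
M_{1j}=\sum_a\binom ja(Z_1^\top\gamma)^{j-a}\,\mathrm{He}_a(Z_1^\top\Delta_{IJ};\|\Delta_{IJ}\|^2)+o(1).
$$
The squared $L^2$ distance between the split average of the last Hermite factor and $\mathrm{He}_a(Z_1^\top\bar\Delta;\|\bar\Delta\|^2)$ is
$$
a!\,\mathbb E\big[(\Delta_{IJ}^\top\Delta_{I'J'})^a-2(\Delta_{IJ}^\top\bar\Delta)^a+\|\bar\Delta\|^{2a}\big]=O(\epsilon)+o(1).
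$$
By (14) and hypercontractivity in $Z_1$, the higher moments of both variables are asymptotically bounded, independently of $\eta$ and $\epsilon$. Finally, the proof of (a) lets us replace $\bar\Delta$ by $\Delta$ and $\|\bar\Delta\|^2$ by $v$, with an error that vanishes as $\epsilon\to0$. ∎

**Lemma 5 (least favorable nulls).** *Fix a polynomial score and $\epsilon\in(0,1)$. There is a mixture $\mathbb Q$ of laws in $\mathscr L_n^0$ such that, on a $\sigma$-field containing the data, $d\mathbb Q/d\mathbb P_0$ is bounded in $L^2$ and*
$$
\log\frac{d\mathbb Q}{d\mathbb P_0}=N^*-\frac12\operatorname{Var}N^*+O_{L^1}(\epsilon)+o_p(1).
$$

*Proof.* We will choose a function $F$ that depends on $\epsilon$ and may be very large. The constants in $O(\epsilon)$ do not depend on $F$.

**Step 1: a confounding direction.** Let $\mathbf X,\mathbf Z$ contain rows $3,\dots,n$, and compute $\gamma^B,H,\Delta$ from them. Choose $\vartheta>0$ such that $\vartheta\|\mathbf Z\|_{\rm op}^2<\sigma^2p$ with probability tending to one.

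Let $U=\beta+\sqrt\vartheta\,G$, with $G\sim N(0,I_p)$ independent of $\beta$, and set
$$
g(U_1)=\mathbb E[\beta_1+\lambda\sigma^2G_1/\sqrt\vartheta\mid U_1].
$$

The functions $\bar F(U_1)=\mathbb E[F(\beta_1)\mid U_1]$, with $F$ taking finitely many values, are dense in $L^2(U_1)$. Indeed, suppose $h$ is orthogonal to all of them. Then $b\mapsto\mathbb Eh(b+\sqrt\vartheta\,G_1)$ is entire and vanishes on the support of $\pi$. That support has an accumulation point, so the function is identically zero. Uniqueness of the Laplace transform gives $h=0$.

Choose $F$ with $\|\bar F-g\|_2\le\epsilon$, and let $\kappa_j=F(\beta_j)/\sqrt p$. Then
$$
\mathbb E[F(\beta_1)\beta_1]=\mathbb E[\bar F(U_1)U_1]=m_2+\lambda\sigma^2+O(\epsilon). \tag{15}
$$

**Step 2: removing posterior correlations.** We use the pinning argument of Montanari (2008). Let $\mathcal H_t$ be generated by $\mathbf X,\mathbf Z$ and $F(\beta_1),\dots,F(\beta_t)$. Passing from $\mathcal H_t$ to $\mathcal H_{t+1}$ decreases the expected conditional variance of $F(\beta_p)$ by at least
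$$
\mathbb E\operatorname{Cov}\big(F(\beta_p),F(\beta_{t+1})\mid\mathcal H_t\big)^2\big/\|F\|_\infty^2 .
$$
Let $L_n\to\infty$ slowly. Summing over $t<L_n$ and using exchangeability, we find a deterministic $t<L_n$ such that $\mathcal H=\mathcal H_t$ satisfies
$$\mathbb E\|\operatorname{Cov}(\kappa\mid\mathcal H)\|^2\to0.$$

Revealing a variable with $N$ values changes the posterior mean of $\gamma$, in mean square, by at most $N\,\mathbb E\|\operatorname{Cov}(\gamma\mid\mathbf X,\mathbf Z)\|_{\rm op}$. By (12), slow enough growth of $L_n$ ensures that $\mathbb E[\gamma\mid\mathcal H]=\gamma^B+o_p(1)$ and that $\operatorname{Cov}(\gamma\mid\mathcal H)$ still vanishes in operator norm.

**Step 3: the posterior mean of $\kappa$.** On the event in Step 1, the law of $(\beta,\mathbf X)$ given $\mathbf Z$ can be realized as
$$
\mathbf X=\mathbf ZU/\sqrt p+e',\qquad e'\sim N(0,\sigma^2I-\vartheta\mathbf Z\mathbf Z^\top/p),
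$$
with $e'$ independent of $(\beta,G)$. The data then depend on $\beta$ only through $U$. For $j>t$,
$$
\mathbb E[F(\beta_j)\mid\mathcal H]=\mathbb E[\bar F(U_j)\mid\mathcal H],\qquad
\mathbb E[g(U_j)\mid\mathcal H]=\mathbb E[\beta_j+\lambda\sigma^2G_j/\sqrt\vartheta\mid\mathcal H].
$$
Gaussian regression gives
$$\mathbb E[G\mid\beta,\mathbf X,\mathbf Z]=\sqrt{\vartheta/p}\ \mathbf Z^\top(\mathbf X-\mathbf Z\gamma)/\sigma^2.$$
By Jensen's inequality and the law of large numbers for $(\bar F-g)^2(U_j)$, the vector $\widehat\kappa=\mathbb E[\kappa\mid\mathcal H]$ is within $\epsilon+o_p(1)$ of
$$
\gamma^B+\frac\lambda p\mathbf Z^\top(\mathbf X-\mathbf Z\gamma^B)=\lambda\gamma^B+(1-\lambda)\gamma^D+o_p(1)=\gamma-\lambda H+(1-\lambda)\Delta+o_p(1). \tag{16}
$$

**Step 4: imitating a function of $\bar X$.** By (12), $H^\top\gamma^D\overset p\to0$, and so $H^\top\Delta\overset p\to-R$. Together with Lemma 4(a), this shows that the squared norm of (16) tends to a constant $c_1$. Its inner product with $\gamma^B$ tends to $m_2-\lambda R$.

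By (15), the matrix $\Sigma$ in Lemma 2 therefore has entries, up to $o_p(1)$,
$$
\Sigma_{\gamma\gamma}=R,\qquad\Sigma_{\gamma\kappa}=\lambda\tau+O(\epsilon),\qquad\Sigma_{\kappa\kappa}=\mathbb EF^2-c_1+O(\epsilon).
$$
Let $\mathcal G$ be generated by $\mathcal H$ and $(X_i,Z_i)_{i=1,2}$. By Lemma 2, the law of $Z_1^\top\kappa$ given $\mathcal G$ is asymptotically Gaussian, with mean
$$
Z_1^\top\widehat\kappa+\frac{\Sigma_{\gamma\kappa}}\tau(X_1-Z_1^\top\gamma^B)=\bar X_1+O_{L^q}(\epsilon)+o_{L^q}(1).
$$
Its variance is $c_2+O(\epsilon)+o_p(1)$, where $c_2=\mathbb EF^2-c_1-\lambda^2\tau$. Formula (2) cancels the possibly large constant $c_2$:
$$
\mathbb E\big[\mathrm{He}_j(Z_1^\top\kappa;\lambda\sigma^2+c_2)\mid\mathcal G\big]=\mathrm{He}_j(\bar X_1;\lambda\sigma^2)+O_{L^2}(\epsilon)+o_{L^2}(1). \tag{17}
$$

Let $\theta_j$ be a bounded continuous truncation of $\mathrm{He}_j(\cdot\,;\lambda\sigma^2+c_2)$, with $L^2$ error at most $\epsilon$ when evaluated at $Z_1^\top\kappa$. Define
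$$
\chi(\beta;y,z)=\sum_j\psi_j(y,z)\,\theta_j(z^\top\kappa).
$$
Under $\mathbb Q$, draw $\beta$ and the $(X_i,Z_i)$ as under $\mathbb P_0$, and draw $Y_i$ from $(1+\chi/\sqrt n)P_n(dy\mid Z_i)$. For large $n$ and every $\beta$, this is a law in $\mathscr L_n^0$.

**Step 5: the likelihood ratio.** Write $\langle\cdot\rangle$ for averaging $\beta$, or independent copies of it, over its posterior given $\mathcal G$. Put $\chi_i=\chi(\beta;Y_i,Z_i)$. On the $\sigma$-field generated by $\mathcal G$ and the responses, the likelihood ratio is
$$L=\Big\langle\prod_i(1+\chi_i/\sqrt n)\Big\rangle.$$
It is bounded in $L^2$ because $\chi$ is bounded and centered. We compare it with $\bar L=\prod_i(1+\langle\chi_i\rangle/\sqrt n)$.

Set
$$
C(\beta,\beta')=\frac1n\sum_i\int\chi(\beta;y,Z_i)\,\chi(\beta';y,Z_i)\,P_n(dy\mid Z_i).
$$
Let $C_1(\beta)$ be its posterior average over $\beta'$, and let $C_2=\langle C\rangle$. Integrating over the independent responses gives
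$$
\mathbb E[(L-\bar L)^2\mid\mathcal G]=\langle e^C\rangle-2\langle e^{C_1}\rangle+e^{C_2}+O(1/n).
$$
The variable $C$ is bounded. Its posterior variance vanishes in probability, by exchangeability of the rows and the asymptotic independence in Lemma 2. Hence $L-\bar L\to0$ in $L^2$.

Finally, (17) gives $\|\langle\chi_i\rangle-h_i\|_2=O(\epsilon)+o(1)$. These differences are centered and independent given $\mathcal G$. Expanding $\log\bar L$ to second order and using Lemma 4(b) yields the stated formula. ∎
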